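# LINEARLY CONSTRAINED BILEVEL OPTIMIZATION: A CORRECTED CONVERGENCE THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work revisits the main asymptotic theorem of Khanduri et al. (2023), which asserts that deterministic smoothed implicit gradient descent has a stationary limit with probability one. We cannot prove that statement at full strength, because it is false. On a two-dimensional instance meeting all of its hypotheses, the method converges to a non-stationary point with probability one. The missing hypothesis is smoothness of the implicit objective at the limit, which the original argument uses but the random perturbation does not supply. With that hypothesis added, we prove the theorem from one elementary lemma and a one-paragraph argument, and we drop two of the original hypotheses. We also show that non-summable step-sizes can replace smoothness at the limit, and we give a line search that produces them.

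## 1 INTRODUCTION

In a *bilevel optimization problem*, an *upper-level (UL)* objective is evaluated at the solution of a *lower-level (LL)* problem. Khanduri et al. (2023), cited below as [K], treat strongly convex LL problems with linear constraints. They draw one random vector $q$ and minimize the perturbed implicit objective

$$\min_{x\in\mathcal X}\ F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y}\{g(x,y):=h(x,y)+q^Ty \mid Ay\le b\}.\tag{1}$$

Their method [D]SIGD combines approximate implicit gradients with a relaxed Armijo rule. Its guarantee, Theorem 1 of [K], is the only convergence theorem there that needs no convexity-type assumption on $F$, and it is the subject of this work. We do not treat the separate rates for the stochastic method. Numbers from [K] refer to the manuscript version, in which Theorem 1 is proved in Appendix D.2.3. We have not compared it with the proceedings text.

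The perturbation makes $F$ almost surely smooth near any point chosen *before* $q$ is drawn. The argument in [K] applies this fact at the limit of the iterates, in its eq. (40). That limit depends on $q$, and Armijo methods can converge to a kink without ever landing on one (Asl & Overton, 2020). Appendix A discusses earlier work in more detail.

**Contributions.**

– We refute the theorem as stated (Proposition 1). In our example, no step-sizes permitted by its hypotheses lead to a stationary point.

– We give a short proof of the corrected theorem (Theorem 1). The argument in [K] examines the last *rejected* step. That step tends to zero, so every error must be compared with it. We examine one fixed *accepted* step, so the errors only need to vanish. This removes the gradient error estimates (Lemmas 3 and 6–9 of [K]) and the nonsmooth mean value theorem. The proof uses no result of [K].

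– We show that non-summable LL tolerances, with a line search along the projection arc, give a stationary limit without any smoothness there (Theorem 2).

## 2 PROPERTIES AND IMPLICIT GRADIENT OF PROBLEM (1)

### 2.1 PRELIMINARIES

Fix any $q$. Write $\mathcal Y=\{y: Ay\le b\}$, let $S(x)$ index the constraints active at $y^*(x)$, and let $A_S,b_S$ denote the rows indexed by $S$. The following conditions are a subset of those in [K].

**Assumption 1.**

*(a) $f$ is $C^1$ with $\|\nabla f\|\le \overline L_f$, and $h$ is $C^2$.*

*(b) $\mathcal X\subseteq\mathbb R^{d_u}$ is closed and convex, and $\mathcal Y$ is nonempty and compact.*

*(c) $h(x,\cdot)$ is $\mu$-strongly convex for every $x\in\mathcal X$.*

*(d) $A_{S(x)}$ has full row rank for every $x\in\mathcal X$.*

As usual, smoothness is meant on an open neighborhood. Since $\mathcal Y$ is compact, $\nabla^2_{yy}h\succeq(\mu/2)I$ on $U\times\mathcal Y$ for some open $U\supseteq\mathcal X$. Hence $y^*$ and $F$ are defined on $U$.

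*Strict complementarity (SC)* holds at $x$ if the LL multipliers of all constraints in $S(x)$ are positive. The Clarke subdifferential $\partial F(x)$ is the convex hull of the limits of gradients of $F$ at points tending to $x$ (Clarke, 1983). A point $\bar x\in\mathcal X$ is *stationary* if for each $z\in\mathcal X$ some $\zeta\in\partial F(\bar x)$ satisfies $\langle\zeta,z-\bar x\rangle\ge0$. Where $F$ is $C^1$, this is the usual first-order condition.

### 2.2 IMPLICIT GRADIENT

For $A_S$ of full row rank and $(x,y)\in U\times\mathcal Y$, define $\Phi_S$ by

$$\begin{bmatrix}\nabla^2_{yy}h&A_S^T\\ A_S&0\end{bmatrix}\begin{bmatrix}J\\ \Lambda\end{bmatrix}=-\begin{bmatrix}\nabla^2_{xy}h\\0\end{bmatrix},\qquad \Phi_S(x,y):=\nabla_xf+J^T\nabla_yf.\tag{2}$$

The matrix is invertible: a kernel vector $(u,\lambda)$ satisfies $u^T\nabla^2_{yy}h\,u=0$, so $u=0$ and then $\lambda=0$. Thus $\Phi_S$ is continuous.

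At an iterate $x^r\in\mathcal X$, the method computes an LL estimate $\hat y^r$ and the approximate gradient
$$p^r:=\Phi_{S(x^r)}(x^r,\hat y^r).$$
Block elimination in (2) shows that this is formula (9) of [K]. The estimates are as accurate as in [K].

**Assumption 2.** *The tolerances $\delta^r>0$ tend to zero. The estimate $\hat y^r\in\mathcal Y$ has active set $S(x^r)$ and satisfies $\|\hat y^r-y^*(x^r)\|\le\delta^r$. The LL estimates at the trial points of iteration $r$ have error at most $\delta^{r+1}$.*

**Lemma 1** (Appendix B.1). *Under Assumptions 1 and 2, the following hold.*

*(a) $y^*$ and $F$ are locally Lipschitz.*

*(b) If SC holds at $\bar x\in\mathcal X$, then near $\bar x$ we have $S(x)=S(\bar x)$, $F$ is $C^1$, and $\nabla F(x)=\Phi_{S(x)}(x,y^*(x))$.*

*(c) Along any bounded subsequence of iterates, $p^r$ is bounded and $p^r-\Phi_{S(x^r)}(x^r,y^*(x^r))\to0$.*

## 3 THE SIGD ALGORITHM AND CONVERGENCE ANALYSIS

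### 3.1 THE ALGORITHM

Fix $s>0$ and $\sigma,\beta\in(0,1)$. Put $\eta^r=\delta^r+\delta^{r+1}$, and let $\widehat F$ denote $f$ evaluated at the LL estimate.

---

**Algorithm 1** [D]SIGD, from [K]. For $r=0,1,\dots$:

1. Compute $p^r$. Set $d^r=\operatorname{proj}_{\mathcal X}(x^r-sp^r)-x^r$ and $\gamma^r=-\langle p^r,d^r\rangle$.
2. Choose a step $t=a^r\in(0,1)$ that passes the test
$$\widehat F(x^r)-\widehat F(x^r+td^r)\ge\sigma t\gamma^r-\epsilon^r(t).\tag{3}$$
3. Set $x^{r+1}=x^r+a^rd^r$.

---

The slack prescribed in [K] is
$$\epsilon^r(t)=L_f\eta^r+t\big[(1+2\sigma)L_F\overline L_F\delta^r+\sigma L_F^2(\delta^r)^2\big].$$
Here $L_f,L_F,\overline L_F$ may be any nonnegative constants. *Backtracking* means that $a^r$ is the first of $\beta,\beta^2,\dots$ to pass the test. The argument in [K] uses this rule in its eq. (36).

The projection inequality gives $\gamma^r\ge\|d^r\|^2/s$, and hence $\|d^r\|\le s\|p^r\|$. The left side of (3) differs from its exact value by at most $\overline L_f\eta^r$. So there is a constant $C$, depending only on the constants above and $\sup_r\delta^r$, such that

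$$F(x^r)-F(x^{r+1})\ge\sigma a^r\gamma^r-C\eta^r.\tag{4}$$

### 3.2 CONVERGENCE ANALYSIS

Besides its standing assumptions, Theorem 1 of [K] has two hypotheses.

- **(H1)** $\delta^r/a^r\to0$.
- **(H2)** The directions are gradient related: along any subsequence converging to a non-stationary point, $d^r$ is bounded and $\liminf\gamma^r>0$.

Its conclusion is that the limit point of the iterates is stationary with probability one over $q$.

**Example.** Given $s,\sigma,\beta$, put $\theta=\sigma^{-1/2}$ and $\kappa=s\theta$. Take

$$\mathcal X=\mathbb R^2,\quad \mathcal Y=[0,\kappa],\quad f(x,y)=x_2+\theta(2y-x_1),\quad h(x,y)=\tfrac12(y-x_1)^2,\quad x^0=0.\tag{5}$$

Here $f$ is linear, $h$ is quadratic, $\mathcal Y$ has an interior point, and at most one constraint is active. All problem assumptions of [K] therefore hold. For $x_1-q<\kappa$,

$$F(x)=x_2+\theta|x_1-q|-\theta q.\tag{6}$$

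This is a translate of the function studied by Asl & Overton (2020). The perturbation only moves its kink.

**Proposition 1** (Appendix B.2.1). *Consider (5) with $|q|<\kappa$.*

*(a) Every run of Algorithm 1 satisfying Assumption 2 and (H1) also satisfies (H2), and converges to a non-stationary point.*

*(b) For all but countably many such $q$, there is a run as in (a) that uses backtracking and exact LL solutions and has SC at every iterate.*

The claimed conclusion thus fails with probability one for every atomless law of $q$ on $(-\kappa,\kappa)$, and with positive probability for every nondegenerate Gaussian law. Some further hypothesis is unavoidable. The corrected theorem offers two alternatives, and neither needs $q$ to be random.

**Theorem 1** (Appendix B.2.2). *Let Assumptions 1 and 2 hold, and let Algorithm 1 generate $\{x^r\}$.*

*(a) Suppose that backtracking is used, and that either $\{x^r\}$ converges or $\sum_r\delta^r<\infty$. Then every cluster point at which SC holds is stationary.*

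*(b) Suppose that (H1) and (H2) hold, $\{x^r\}$ is bounded, and $\sum_ra^r=\infty$. Then some cluster point is stationary. In particular, if the iterates converge, their limit is stationary.*

Part (a) needs neither (H1) nor (H2). Together, the two parts show that a convergent backtracking run can violate the claim of [K] only if its steps are summable *and* SC fails at its limit.

**Remark 1.** Part (a) uses SC only to ensure that $F$ is differentiable at the cluster point $\bar x$ and that $p^r\to\nabla F(\bar x)$ along the subsequence. If SC holds at the iterates, as the analysis in [K] presupposes, Lemma 1 gives both facts whenever $F$ is $C^1$ near $\bar x$. So it suffices to add just the property that eq. (40) of [K] uses.

**Remark 2.** The theorem in [K] refers to "the limit point", and its argument takes $F(x^r)\to F(\bar x)$ along the whole sequence. Our proof of (a) applies whenever $F(x^r)$ converges. Without that property, we do not claim that every cluster point is stationary.

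The conditions in Theorem 1 on the limit and on $\sum_r a^r$ cannot be checked in advance. They can be replaced by a choice of parameters. Backtrack along the arc $x^r(t)=\operatorname{proj}_{\mathcal X}(x^r-tsp^r)$, using the test

$$\widehat F(x^r)-\widehat F(x^r(t))\ge\sigma\langle p^r,x^r-x^r(t)\rangle-\epsilon^r(t),\tag{7}$$

and set $x^{r+1}=x^r(a^r)$. For $\mathcal X=\mathbb R^{d_u}$ this is exactly Algorithm 1 with backtracking. Take $L_f>\overline L_f$. This is consistent with [K], where $L_f$ is a Lipschitz constant and may be enlarged.

**Theorem 2** (Appendix B.2.3). *Let Assumptions 1 and 2 hold, with SC at the iterates. Run this variant with $\sum_r\delta^r=\infty$, for instance with $\delta^r=1/(r+1)$. Then every line search terminates. If the iterates converge, their limit is stationary, whether or not $F$ is differentiable there.*

## REFERENCES

A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35(2):223–242, 2020.

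A. S. Berahas, R. H. Byrd, and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM Journal on Optimization*, 29, 2019.

D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

O. P. Ferreira, G. N. Grapiglia, E. M. Santos, and J. C. O. Souza. A subgradient method with non-monotone line search. *Computational Optimization and Applications*, 84, 2023.

A. V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. *Mathematical Programming*, 10, 1976.

X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[K] P. Khanduri, I. Tsaknakis, Y. Zhang, J. Liu, S. Liu, J. Zhang, and M. Hong. Linearly constrained bilevel optimization: A smoothed implicit gradient approach. Manuscript; proceedings version in *ICML*, PMLR 202:16291–16325, 2023.

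P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu, and M. Hong. A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545, 2025.

G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, 1971.

N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3, 1975.

S. Xu and M. Zhu. Efficient gradient approximation method for constrained bilevel optimization. arXiv:2302.01970, 2023.

# A RELATED LITERATURE

The only earlier argument we know for the [D]SIGD theorem is the one in [K], which adapts Bertsekas (1999, Prop. 1.2.1). Our proof of Theorem 1(a) follows a different classical idea, found in Polak (1971): near a non-stationary point, one step-size works uniformly. What we add is its use with inexact implicit gradients, where it makes all quantitative gradient estimates unnecessary. Lemma 1(a) is standard, and Lemma 1(b) is the sensitivity argument of Fiacco (1976). Both are proved below.

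Failure of line-search methods at kinks goes back at least to Wolfe (1975). From Asl & Overton (2020) we take the function (6), the bound on the sum of the steps, and the observation that generic iterates miss the kink. Proposition 1 realizes their example as a perturbed bilevel problem and accounts for the slack and (H1). Jiang et al. (2026) show that small perturbations give SC at almost every $x$, but in general not at every $x$. Proposition 1 shows that [D]SIGD can converge to the exceptional set almost surely. We know of no earlier refutation of the theorem, which Khanduri et al. (2025) still list among the known guarantees.

Theorem 2 combines the usual distance estimate for subgradient methods (Shor, 1985) with two known devices. Berahas et al. (2019) relax the Armijo test by the evaluation error. Ferreira et al. (2023) use a non-monotone slack to control subgradient step-sizes in convex problems.

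Other algorithms handle the kinks directly. Xu & Zhu (2023) approximate the Clarke subdifferential and obtain Clarke-stationary limit points. Kornowski et al. (2024) and Khanduri et al. (2025) give finite-time guarantees for Goldstein stationarity.

# B PROOFS

## B.1 PROOFS OF SECTION 2

*Proof of Lemma 1.* (a) Let $y=y^*(x)$ and $y'=y^*(x')$. Optimality gives $\langle\nabla_yg(x,y),y'-y\rangle\ge0\ge\langle\nabla_yg(x',y'),y'-y\rangle$. By strong convexity,
$$\tfrac\mu2\|y'-y\|^2\le\langle\nabla_yg(x,y')-\nabla_yg(x,y),y'-y\rangle\le\langle\nabla_yg(x,y')-\nabla_yg(x',y'),y'-y\rangle.$$
Since $\nabla_yg$ is $C^1$ and $\mathcal Y$ is compact, $y^*$ is locally Lipschitz. Hence so is $F$.

(b) Let $S=S(\bar x)$, and consider the equations
$$\nabla_yg(x,y)+A_S^T\lambda=0,\qquad A_Sy=b_S.$$
Their Jacobian in $(y,\lambda)$ is the invertible matrix in (2). The implicit function theorem extends the KKT pair at $\bar x$ to a $C^1$ solution $(y(x),\lambda(x))$. The strict inequalities $\lambda>0$ and $A_iy<b_i$ for $i\notin S$ persist near $\bar x$. So this solution is a KKT pair, which gives $y(x)=y^*(x)$ and $S(x)=S$. Differentiating the equations gives $\nabla y^*=J$, and the chain rule gives $\nabla F=\Phi_S$.

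(c) There are finitely many maps $\Phi_S$. Each is bounded and uniformly continuous on $B\times\mathcal Y$ for compact $B\subseteq\mathcal X$, and $\|\hat y^r-y^*(x^r)\|\to0$. ∎

## B.2 PROOFS OF SECTION 3

Proposition 1 and Theorem 1(b) share one observation. If (H1) holds, $\{u^r\}$ is bounded below, and $c>0$, then

$$u^r-u^{r+1}\ge ca^r-C\eta^r\ \text{ for all large } r\quad\Longrightarrow\quad\sum_ra^r<\infty.\tag{8}$$

Indeed, $u^r-C\delta^r$ is bounded below. For large $r$, it decreases at step $r$ by at least $ca^r-2C\delta^r\ge ca^r/2$.

### B.2.1 PROOF OF PROPOSITION 1

*Proof.* (a) Put $w^r=x^r_1-q$, so that $y^*(x^r)$ is the projection of $w^r$ onto $[0,\kappa]$. Formula (2) gives $p^r=(\theta,1)$ if $0<w^r<\kappa$, and $p^r=(-\theta,1)$ if $w^r\le0$. In these two cases, respectively,
$$w^{r+1}=w^r\mp\kappa a^r,\qquad x_2^{r+1}=x_2^r-sa^r.$$
By induction, $|w^r|<\kappa$ for all $r$. The directions $d^r=-sp^r$ are bounded and $\gamma^r=s(\theta^2+1)$, so (H2) holds.

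Since $\sigma\gamma^r=s(1+\sigma)$, substituting (6) into (4) gives
$$\theta|w^r|-\theta|w^{r+1}|\ge s\sigma a^r-C\eta^r.\tag{9}$$
By (8), $\sum_ra^r<\infty$, so the iterates converge to some $\bar x$. Because $\partial F/\partial x_2\equiv1$, every $\zeta\in\partial F(\bar x)$ has $\zeta_2=1$. The choice $z=\bar x-(0,1)$ shows that $\bar x$ is not stationary.

(b) Let $q$ lie outside the countable set $\kappa\mathbb Z[\beta]$. Under backtracking, every iterate and trial point has $x_1\in\kappa\mathbb Z[\beta]$, so $x_1\ne q$. If $w^r>0$, no constraint is active. If $w^r<0$, the active constraint has multiplier $-w^r>0$. Thus SC holds at every iterate.

Use exact LL solutions and set $\delta^0=|w^0|$. Before the search of iteration $r$, set
$$\delta^{r+1}=2^{-(r+1)}\inf_{m\ge1}\big|\,|w^r|-\kappa\beta^m\big|.$$
The infimum is positive, since its terms are nonzero and tend to $|w^r|>0$. One of these terms will be $|w^{r+1}|$, so $\delta^r\le2^{-r}|w^r|$ for all $r$.

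Every trial step $t\le|w^r|/\kappa$ passes (3), because it does not cross the kink and so decreases $F$ by exactly $t\gamma^r$. Backtracking therefore stops with $a^r\ge\beta|w^r|/\kappa$. Hence $\delta^r/a^r\le2^{-r}\kappa/\beta$, and both Assumption 2 and (H1) hold. ∎

The failure does not depend on $\mathcal X$ being unbounded. In (b) we have $\sum_r\eta^r\le4\kappa$, so (9) bounds $\sum_ra^r$ uniformly in $q$. Replacing $\mathcal X$ by a sufficiently large box leaves these runs unchanged and keeps their limits in the interior.

### B.2.2 PROOF OF THEOREM 1

*Proof.* (a) Let $\bar x$ be a cluster point with SC. The values $F(x^r)$ converge. This is clear if $x^r$ converges. If $\sum_r\delta^r<\infty$, then $F(x^r)+C\sum_{j\ge r}\eta^j$ is nonincreasing by (4) and has the cluster value $F(\bar x)$.

Suppose that $\bar x$ is not stationary, and take limits along a subsequence with $x^r\to\bar x$. By Lemma 1, $p^r\to\nabla F(\bar x)$. Therefore
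$$d^r\to\bar d:=\operatorname{proj}_{\mathcal X}(\bar x-s\nabla F(\bar x))-\bar x\ne0,\qquad \gamma^r\to\bar\gamma:=-\langle\nabla F(\bar x),\bar d\rangle\ge\|\bar d\|^2/s>0.$$
Since $\sigma<1$, the definition of the derivative gives a fixed $t=\beta^m$, $m\ge1$, with
$$F(\bar x)-F(\bar x+t\bar d)>\sigma t\bar\gamma.$$
For this $t$, the left side of (3) tends to $F(\bar x)-F(\bar x+t\bar d)$. The right side is at most $\sigma t\gamma^r$, which tends to $\sigma t\bar\gamma$. So for all large $r$ in the subsequence, backtracking stops at $t$ or earlier, that is, $a^r\ge t$. Now (4) gives
$$\liminf\,[F(x^r)-F(x^{r+1})]\ge\sigma t\bar\gamma>0$$
along the subsequence. This contradicts the convergence of $F(x^r)$.

(b) The values $F(x^r)$ are bounded. If $\liminf\gamma^r>0$, then (4) and (8) give $\sum_ra^r<\infty$, contrary to assumption. So $\gamma^r\to0$ along some subsequence, and by boundedness we may assume that $x^r$ converges along it. By (H2), its limit is stationary. ∎

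### B.2.3 PROOF OF THEOREM 2

*Proof.* We have $\|x^r(t)-x^r\|\le ts\|p^r\|$. By Lemma 1(a) and (c), for any bounded set of iterates there is $M>0$ such that
$$F(x^r)-F(x^r(t))-\sigma\langle p^r,x^r-x^r(t)\rangle\ge-Mt\qquad(0<t<1).$$
The slack in (7) exceeds the evaluation error by at least $(L_f-\overline L_f)\delta^r$. So every trial step $t\le c\delta^r$ passes, where $c=(L_f-\overline L_f)/M$. Applied to a single iterate, this shows that each search terminates. If $x^r\to\bar x$, one $M$ serves for all $r$. Then $a^r\ge\beta\min\{1,c\delta^r\}$, and $\sum_ra^r=\infty$.

Suppose that $\bar x$ is not stationary. Choose $z\in\mathcal X$ with $\langle\zeta,z-\bar x\rangle<0$ for all $\zeta\in\partial F(\bar x)$. By Lemma 1(b) and (c), $p^r$ is bounded and $p^r-\nabla F(x^r)\to0$. All cluster points of $p^r$ therefore lie in $\partial F(\bar x)$. Hence there is $\nu>0$ with $\langle p^r,z-x^{r+1}\rangle\le-\nu$ for all large $r$.

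The projection inequality $\langle x^r-sa^rp^r-x^{r+1},z-x^{r+1}\rangle\le0$ now gives, for these $r$,
$$\|x^{r+1}-z\|^2\le\|x^r-z\|^2+2sa^r\langle p^r,z-x^{r+1}\rangle\le\|x^r-z\|^2-2s\nu a^r.$$
Summing yields $\sum_ra^r<\infty$, a contradiction. ∎
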